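# Primal-Dual Splitting with Arbitrarily Clipped Step Sizes: The Sharp Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The NDR-HT method for private optimization with a non-differentiable regularizer runs the Condat–Vũ primal-dual iteration and clips its step size at every iteration. Existing theory for this iteration asks the step size to settle down. We ask how small a cap on the step size makes the noiseless iteration converge for *every* non-summable sequence of steps below the cap. For an $\omega$-strongly convex, $L$-smooth fidelity, the largest such cap has order $\min\{\omega,1/L\}$. It is asymptotic to $2/L$ as $\omega L\to\infty$, and to
$$\frac{3\pi}{3\sqrt3-\pi}\,\omega\approx4.587\,\omega$$
as $\omega L\to0$. These statements hold uniformly over the dimension, the regularizer and the constraint. Below an explicit cap, the last primal iterate has squared error $O(1/\sum_{j<k}\eta_j)$, and this order is optimal. Above the threshold, two step sizes that are each stable can together cause divergence.

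## 1 Introduction

Many regularized learning problems have the form
$$\min_{x\in\mathcal X}F(x)+g(x),\tag{1}$$
with a smooth, strongly convex **fidelity** $F$, a convex Lipschitz **regularizer** $g$, and a compact convex set $\mathcal X$. The paper [NDR-HT] treats $g$ and $\mathcal X$ separately through the iteration
$$\begin{aligned}x_{k+1}&=\operatorname{prox}_{\eta_kg}\big(x_k-\eta_k(\nabla F(x_k)+K^\top u_k)\big),\\ u_{k+1}&=\operatorname{prox}_{\eta_k\psi}\big(u_k+\eta_kK(2x_{k+1}-x_k)\big),\end{aligned}\tag{2}$$
where $K=I$ and $\psi$ is the support function of $\mathcal X$. For general $K$ and $\psi$, this is the method of Condat (2013) and Vũ (2013).

To control sensitivity before adding noise, NDR-HT **clips the step size**. After absorbing the sample size into the constants, its rule is
$$\eta_k\le\min\Big\{\bar\eta,\ \frac{c}{\max\{\|\nabla F(x_k)+u_k\|,\|x_k\|\}}\Big\}.\tag{3}$$
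This rule preserves the fixed points. However, the usual analysis of (2) takes place in a norm that depends on $\eta_k$, and (3) may change that norm forever. This raises our question:

> For which caps $\bar\eta$ does (2) converge no matter how the steps in $(0,\bar\eta]$ are chosen?

Proposition 5 of [NDR-HT] asserts linear convergence for small caps when $\omega>1$ and the iterates are bounded. It rests on Proposition 4 there, whose inequality (41) treats $(x,u)\mapsto F(x)$ as strongly convex in both variables. That function is constant in $u$, and our Proposition 6 refutes the resulting contraction bound. A different argument is needed.

**Table 1:** Step-size conditions for (2) and a variant, with $\|K\|\le1$.

| Result | Iteration | Variation of the steps | Other step condition |
|---|---|---|---|
| Condat (2013) | (2) | None | $\eta L/2+\eta^2<1$ |
| Goldstein et al. (2013) | (2) with $F=0$ | Summable relative decreases | $\bar\eta<1$ |
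| Malitsky & Pock (2018) | Modified extrapolation | Limited growth | Line search |
| **Theorem 1** | (2), strongly convex $F$ | **Arbitrary** | $\bar\eta<2\omega/(1+\sqrt{1+\omega L})^2$ |
| **Theorem 2** | (2), strongly convex $F$ | **Arbitrary** | Sharp as $\omega L\to0$ or $\infty$ |

Our contributions concern the noiseless iteration, and we make no privacy claim.

**1.** We give a Lyapunov function that does not involve the step size. It yields convergence under arbitrary steps and an optimal last-iterate rate for every $\omega>0$.

**2.** We determine the threshold up to absolute constants everywhere, and exactly in both limits. As $\omega L\to0$, no non-smooth problem in any dimension is asymptotically less stable than a planar oscillator.

**3.** We show that the clipping rule (3), taken with equality, can itself prevent convergence when the cap is a large multiple of $\omega$.

## 2 Preliminaries and Related Works

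### 2.1 Preliminaries

Vector norms are Euclidean. Define the Lagrangian
$$\mathcal L(x,u)=F(x)+g(x)+\langle Kx,u\rangle-\psi(u).$$

**Assumption 1.** The function $F:\mathbb R^d\to\mathbb R$ is $\omega$-strongly convex and $L$-smooth, with $0<\omega\le L$. The functions $g$ and $\psi$ are proper, lower semicontinuous and convex. The matrix $K$ has operator norm at most 1, and $\mathcal L$ has a saddle point $(x^*,u^*)$.

This assumption holds for (1) and is in force throughout. Rescaling also covers any $\|K\|$ and any fixed ratio of dual to primal steps. Write
$$\mathcal L^*=\mathcal L(x^*,u^*),\qquad D(u)=\mathcal L^*-\min_x\mathcal L(x,u)\ge0,\qquad t_k=\sum_{j<k}\eta_j.$$

**Definition 1** (Safe cap). A cap $\bar\eta$ is *safe* for $(\omega,L)$ if $x_k\to x^*$ for every problem satisfying Assumption 1, every starting point, and every sequence $\eta_k\in(0,\bar\eta]$ with $t_k\to\infty$. Let $\eta_*(\omega,L)$ be the supremum of the safe caps.

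Put $z_k=(x_k,u_k)$, and define the velocity and gradient increment
$$v_k=(p_k,q_k)=\frac{z_{k+1}-z_k}{\eta_k},\qquad w_k=\nabla F(x_{k+1})-\nabla F(x_k).$$
The proximal steps produce subgradients
$$a_{k+1}=-p_k-\nabla F(x_k)-K^\top u_k\in\partial g(x_{k+1}),$$
$$b_{k+1}=-q_k+K(2x_{k+1}-x_k)\in\partial\psi(u_{k+1}).$$
Choose any $a_0\in\partial g(x_0)$ and $b_0\in\partial\psi(u_0)$. They exist for (1). If they do not exist, start the count after the first step.

The **residual** is
$$R_k=(r_k,s_k)=\big(-\nabla F(x_k)-a_k-K^\top u_k,\ Kx_k-b_k\big).$$
With $P(p,q)=(K^\top q,Kp)$, substitution gives
$$R_{k+1}=v_k-\eta_kPv_k-(w_k,0).\tag{4}$$
Strong convexity and cocoercivity of $\nabla F$ give
$$\eta_k\omega\|p_k\|^2\le\langle w_k,p_k\rangle\le\eta_kL\|p_k\|^2,\qquad\|w_k\|^2\le\eta_kL\langle w_k,p_k\rangle.\tag{5}$$

### 2.2 Related Works

For constant steps, sharp conditions for the method of Chambolle & Pock (2011) and its relatives appear in Li & Yan (2022) and Banert et al. (2023). Varying steps are treated by Goldstein et al. (2013), Combettes & Vũ (2014) and Chambolle et al. (2024). These works control the changing metric by a summability condition, which excludes persistent switching.

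Other methods gain freedom by changing the iteration. Malitsky & Pock (2018) and Vladarean et al. (2021) adapt the extrapolation and limit the growth of the steps. Combettes & Pesquet (2012) allow freely varying steps at the cost of a second forward evaluation. We know of no earlier threshold for arbitrary steps in (2) itself.

Several ideas below have precedents:

- Adding a squared residual to a saddle function goes back to Brayton & Moser (1964).
- Residual norms serve as potentials in Feijer & Paganini (2010) and Cai et al. (2022).
- Our compactness argument is motivated by the theorem of Dafermos & Slemrod (1973) that contraction semigroups act isometrically on their limit sets.
- Destabilization by varying steps is known for the leapfrog integrator (Skeel, 1993). Switching according to the phase is standard for planar systems (Margaliot, 2006).

## 3 Methodology

### 3.1 An Explicit Safe Cap

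We track the residual and the Lagrangian, since neither requires a step-dependent norm.

**Lemma 1.** *Drop the index $k$ from $\eta,p,q,w$. Then $e:=\langle r_k-p,p\rangle\ge0$, and*
$$\|R_{k+1}\|^2-\|R_k\|^2\le-2e-2\langle w,p\rangle+\|w+\eta K^\top q\|^2+\eta^2\|p\|^2,\tag{6}$$
$$\mathcal L(z_k)-\mathcal L(z_{k+1})\le\eta\big(e+\|p\|^2-\|q\|^2\big)+\eta^2\Big(\langle Kp,q\rangle-\frac\omega2\|p\|^2\Big).\tag{7}$$

See Appendix A.1. Inequality (6) damps the primal velocity, and (7) damps the dual velocity. To combine them, set
$$\theta=\frac1{1+\sqrt{1+\omega L}},\qquad\eta_\circ=2\omega\theta^2,\qquad V_k=\|R_k\|^2+2\theta\omega\big(\mathcal L^*-\mathcal L(z_k)\big).$$
Note that $\theta\le1/2$ and $\eta_\circ\le\min\{\omega/2,2/L\}\le1$.

**Proposition 1.** *For every $k$,*
$$\max\Big\{\tfrac12\|R_k\|^2+2\theta\omega D(u_k),\ \tfrac12\theta\omega^2\|x_k-x^*\|^2\Big\}\le V_k\le\|R_k\|\big(\|R_k\|+2\theta\omega\|u_k-u^*\|\big).\tag{8}$$
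*If $\eta_k\le\min\{1,2/L\}$, then $\|R_{k+1}\|\le2\|v_k\|$ and*
$$V_{k+1}-V_k\le-2\eta_k(1-\eta_k/\eta_\circ)S_k\tag{9}$$
*for some $S_k\in[\theta\omega\|v_k\|^2,\ L\|v_k\|^2]$.*

**Proposition 2.** *Suppose that all $\eta_k\le\min\{1,2/L\}$, that $t_k\to\infty$, and that $\sum_k\eta_k\|v_k\|^2<\infty$. Then $x_k\to x^*$, $R_k\to0$ and $D(u_k)\to0$.*

Both propositions are proved in Appendix A.2.

**Theorem 1.** *Every cap $\bar\eta<\eta_\circ$ is safe. Let $\epsilon=1-\bar\eta/\eta_\circ$ and*
$$U=\sup\{\|u-u^*\|:\ 2\theta\omega D(u)\le V_0\}.$$
*For every sequence of steps in $(0,\bar\eta]$ and every $k\ge1$,*
$$\|x_k-x^*\|^2\le\frac5{\epsilon\,\omega\,t_k}\Big(2U+\frac{\sqrt{2V_0}}{\theta\omega}\Big)^2.\tag{10}$$
*For model (1), $U$ is finite and the iterates are bounded. In that model, rule (3) with equality gives $\|x_k-x^*\|^2=O(1/k)$.*

See Appendix A.3.

### 3.2 The Sharp Threshold

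Define
$$\lambda_*=\frac{\pi}{\sqrt3-\pi/3}=\frac{3\pi}{3\sqrt3-\pi}.$$
When $\omega L$ is small, Theorem 1 reaches only about $\omega/2$. To reach $\lambda_*\omega$, we compare the trajectory with its own time shifts.

For $t\in[t_k,t_{k+1})$, let $z(t)=z_k+(t-t_k)v_k$, and let $v(t),w(t),\eta(t)$ take their values at index $k$. A hat denotes the value at index $k+1$, as in $\hat z(t)=z_{k+1}$ and $\hat R(t)=R_{k+1}$. Write $\delta_hy(t)=y(t+h)-y(t)$, and set
$$\mathcal E(t)=\frac12\int_0^1\|\delta_hz(t)\|^2dh,\qquad Y_k=\|R_k\|^2+16\omega\big(\mathcal L^*-\mathcal L(z_k)\big),$$
$$\mathcal V(t)=\mathcal E(t)+\gamma\hat Y(t)+\gamma\hat Y(t+1).$$

**Proposition 3.** *For each $\lambda\in(0,\lambda_*)$ there are $\gamma\in(0,10^{-7}]$, $W>3$ and $\varepsilon_0>0$ with the following property. If $\omega L\le\varepsilon_0$, all $\eta_k\le\lambda\omega$, and $t_k\to\infty$, then for all $t\ge0$,*
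$$\mathcal V(t+W)-\mathcal V(t)\le-\gamma\omega\int_t^{t+W}\|v\|^2.\tag{11}$$

The proof, in Appendix A.4, uses a dichotomy. If a window dissipates a fixed fraction of the energy, this outweighs any gain from switching. Otherwise, convexity forces the motion to be nearly that of a linear oscillator, for which the gain can be computed.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $0<\omega\le L$,*
$$\tfrac13\min\{\omega,1/L\}\le\eta_*(\omega,L)\le C\min\{\omega,1/L\}.$$
*Moreover,*
$$\frac{\eta_*(\omega,L)}\omega\to\lambda_*\quad\text{as }\omega L\to0,\qquad\quad L\,\eta_*(\omega,L)\to2\quad\text{as }\omega L\to\infty.$$
*The same statements hold if Definition 1 is restricted to model (1).*

See Appendix A.5. In particular, no positive cap is safe for the class of merely convex $L$-smooth fidelities.

## 4 Examples

The following instances of (1) show what cannot be improved. The first proposition supplies the upper bounds in Theorem 2.

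**Proposition 4.**

*(i) Let $\lambda>\lambda_*$, $F(x)=\omega x^2/2$, $g(x)=|x|$ and $\mathcal X=[-1,1]$. For all small $\omega$, there are a starting point and steps $\eta_k\in\{\omega^2,\lambda\omega\}$ for which $x_k$ is unbounded.*

*(ii) The cap $2/L$ is never safe.*

For small $\omega$, either step size in (i) satisfies Condat's condition when used alone. The next example needs no adversary to choose the steps.

**Proposition 5.** *There are absolute constants $M,\mu>0$ for which the following holds for all small $\omega$. Let $F(x)=\omega(x+1)^2/2$, $g=0$, $\mathcal X=\{-1\}$ and $z_0=0$. If (3) holds with equality, with $\bar\eta=M\omega$ and $c=M\mu\omega$, then $x_k\not\to x^*$.*

Both propositions are proved in Appendix A.6.

**Proposition 6.** *For every $T\ge\omega/2$ there is an instance of (1) in $\mathbb R^2$, with $F=\frac\omega2\|\cdot\|^2$ and a weighted $\ell_1$ regularizer, such that from $z_0=0$ and for every sequence of steps,*
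$$\|x_k-x^*\|^2=\frac1{8\omega T}\qquad\text{whenever }t_k\le T.$$
*The quantities $\|x^*\|$, $\|u^*\|$, $V_0$ and $U$ are bounded independently of $T$.*

See Appendix A.7. Hence the order $1/t_k$ in (10) is optimal, and (2) has no contraction factor depending only on $\omega$, $L$ and the step size.

## 5 Conclusions and Future Works

Strong convexity of the fidelity replaces every regularity condition on the step sizes, provided that the cap is a small enough multiple of $\min\{\omega,1/L\}$. We found the exact constants in both limiting regimes.

Several questions remain open. We do not know the exact threshold at intermediate $\omega L$, and our compactness argument gives no explicit $\varepsilon_0$. For model (1), the dual iterates approach the dual solution set, but we have not shown that they converge when that set has several points. Adding privacy noise will require a further argument, because the residual can jump under small perturbations of the iterates.

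## A Appendix

### A.1 Proof of Lemma 1

By definition,
$$r_k-p=a_{k+1}-a_k,\qquad s_k-q=b_{k+1}-b_k-2\eta Kp.$$
Monotonicity of $\partial g$ and $\partial\psi$ gives $e\ge0$ and $\langle s_k-q,q\rangle\ge-2\eta\langle Kp,q\rangle$. Therefore
$$\|R_k\|^2\ge\|v_k\|^2+2\langle R_k-v_k,v_k\rangle\ge\|v_k\|^2+2e-4\eta\langle Kp,q\rangle.$$
Expanding (4) gives
$$\|R_{k+1}\|^2=\|v_k\|^2-4\eta\langle Kp,q\rangle-2\langle w,p\rangle+\|w+\eta K^\top q\|^2+\eta^2\|Kp\|^2.$$
Subtracting proves (6).

Strong convexity in $x$ and concavity in $u$ give
$$\mathcal L(z_k)-\eta\langle r_k,p\rangle+\tfrac\omega2\eta^2\|p\|^2\le\mathcal L(x_{k+1},u_k)\le\mathcal L(z_{k+1})-\eta\langle s_{k+1},q\rangle.$$
Substituting $\langle r_k,p\rangle=e+\|p\|^2$ and $s_{k+1}=q-\eta Kp$ proves (7). ∎

### A.2 Proofs of Propositions 1 and 2

*Proposition 1.* Strong convexity of $\mathcal L(\cdot,u_k)$ gives
$$\mathcal L^*-\mathcal L(z_k)\ge D(u_k)-\frac{\|r_k\|^2}{2\omega}.\tag{12}$$
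This proves the first lower bound in (8). Since $\mathcal L^*\ge\mathcal L(x^*,u_k)$, we also have
$$\|r_k\|^2+\omega\big(\mathcal L^*-\mathcal L(z_k)\big)\ge\|r_k\|^2-\omega\|r_k\|\|x_k-x^*\|+\tfrac{\omega^2}2\|x_k-x^*\|^2\ge\tfrac{\omega^2}4\|x_k-x^*\|^2.$$
Multiplying by $2\theta\le1$ proves the second lower bound. The upper bound follows from
$$\mathcal L^*\le\mathcal L(x_k,u^*)\le\mathcal L(z_k)+\langle s_k,u^*-u_k\rangle.$$

If $\eta L\le2$, then (5) gives $\|p-w\|\le\|p\|$. Thus (4) yields $\|R_{k+1}\|\le(1+\eta)\|v_k\|\le2\|v_k\|$.

Put $A=\langle w,p\rangle/\eta$, $Q=\omega\|q\|^2$ and $S=(1-\theta)A+\theta Q$. By (5), $S$ lies in the stated interval. Add (6) to $2\theta\omega$ times (7). The coefficient of $e$ is nonpositive because $\theta\omega\eta\le1$. Using (5) and $\langle Kp,q\rangle-\frac\omega2\|p\|^2\le\|q\|^2/(2\omega)$, we obtain
$$\frac{V_{k+1}-V_k}\eta\le-2S+\eta\big(\sqrt{LA}+\sqrt{Q/\omega}\big)^2+\frac\eta\omega(A+\theta Q).$$
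By Cauchy–Schwarz, the square is at most $\big(\frac L{1-\theta}+\frac1{\theta\omega}\big)S$. Also $A+\theta Q\le S/(1-\theta)$. Now (9) follows from
$$\frac{L+1/\omega}{1-\theta}+\frac1{\theta\omega}=\frac2{\eta_\circ}.\qquad∎$$

*Proposition 2.* By (9), the positive increments of $V_k\ge0$ are summable, so $V_k$ converges. Cauchy–Schwarz gives $\|u_{k+1}-u^*\|=O(1+\sqrt{t_{k+1}})$.

Since $t_k\to\infty$, we have $\sum_k\eta_k/t_{k+1}=\infty$. Hence $t_{k+1}\|v_k\|^2\to0$ along a subsequence. Along it, the upper bound in (8) and $\|R_{k+1}\|\le2\|v_k\|$ give $V_{k+1}\to0$. So $V_k\to0$, and the lower bounds in (8) finish the proof. ∎

### A.3 Proof of Theorem 1

By (9),
$$V_k-V_{k+1}\ge2\epsilon\theta\omega\eta_k\|v_k\|^2.$$
Summing and applying Proposition 2 shows that the cap is safe.

Since $V_k\le V_0$, (8) gives $\|u_k-u^*\|\le U$ and $\|R_k\|\le\sqrt{2V_0}$. Assume $U<\infty$ and put $B=\sqrt{2V_0}+2\theta\omega U$. Then $V_{k+1}\le2B\|v_k\|$, so
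$$V_k\ge V_{k+1}+\kappa_kV_{k+1}^2,\qquad\kappa_k=\frac{\epsilon\theta\omega\eta_k}{2B^2}.$$
We have $\kappa_kV_{k+1}\le1/4$. As long as $V_{k+1}>0$, it follows that
$$\frac1{V_{k+1}}-\frac1{V_k}\ge\frac{\kappa_k}{1+\kappa_kV_{k+1}}\ge\frac45\kappa_k.$$
Thus $V_k\le5B^2/(2\epsilon\theta\omega t_k)$, and (8) gives (10).

In model (1), $D(u)=\mathcal L^*+(F+g)^*(-u)+\psi(u)$. The conjugate of the finite convex function $F+g$ grows superlinearly, and $\psi$ has an affine minorant. Hence $U<\infty$, and the iterates are bounded by (8). Equality in (3) then keeps the steps bounded away from zero. ∎

### A.4 Proof of Proposition 3

Here all steps are at most $\lambda\omega<5\omega$, and $C$ denotes absolute constants. The notation $o(1)$ refers to a sequence of runs, in any dimensions, with $\omega L\to0$ and hence $\omega\to0$.

**Basic estimates.** By (4) and (5),
$$\|\hat R-v\|\le(\eta+\eta L)\|v\|=o(1)\|v\|.\tag{13}$$
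Once $\eta L\le1/2$, the right side of (6) is at most $-2e-\langle w,p\rangle+2\eta^2\|v\|^2$. With (13), this gives, for small $\omega L$,
$$\|R_{k+1}\|\le e^{10\omega\eta_k}\|R_k\|.\tag{14}$$
Adding $16\omega$ times (7) to the same bound gives, for $\omega\le1/8$,
$$Y_{k+1}-Y_k\le-\langle w_k,p_k\rangle+\omega\eta_k\big(31\|p_k\|^2-\|q_k\|^2\big).\tag{15}$$

Let $\Phi(z)=F(x)+g(x)+\psi(u)$, and let $J$ be the skew map $Jz=(K^\top u,-Kx)$. Then
$$n_k:=-R_k-Jz_k\in\partial\Phi(z_k).$$
A window with nonzero initial residual can be *normalized*: shift time so that it starts at 0, and rescale the problem so that $\|\hat R(0)\|=1$. The rescaling leaves $\omega$, $L$, $K$ and the steps unchanged. By (13) and (14), $\|v\|\le1+o(1)$ on every fixed interval $[0,T]$.

**Lemma 2.** *Fix $T>0$. If normalized windows satisfy $\|\hat R(T)\|\ge1-o(1)$, then $\|v\|=1+o(1)$ on $[0,T]$. Moreover, uniformly for $0\le t\le t+h\le T$,*
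$$\|\delta_hz(t)-hv(t)\|\le\sqrt2\,h^{3/2}+o(1).\tag{16}$$

*Proof.* The first claim follows from (13) and (14). Convexity gives
$$\langle n_j,z_k-z_j\rangle\le\Phi(z_k)-\Phi(z_j)\le\sum_{i=j}^{k-1}\eta_i\langle n_{i+1},v_i\rangle.$$
Choose $j,k$ with $t\in[t_{j-1},t_j)$ and $t+h\in[t_{k-1},t_k)$. Then
$$\sum_{i=j}^{k-1}\eta_i\langle R_{i+1}-R_j,v_i\rangle\le\sum_{i=j}^{k-1}\eta_i\|z_{i+1}-z_j\|\|v_i\|\le h^2+o(1).$$
All speeds are $1+o(1)$, so each inner product on the left equals $\frac12\|v_i-v(t)\|^2+o(1)$. Thus $\int_t^{t+h}\|v-v(t)\|^2\le2h^2+o(1)$, and Cauchy–Schwarz gives (16). ∎

Define the second-difference operator
$$\mathcal My(t)=\int_0^1\big(2y(t)-y(t+h)-y(t-h)\big)dh.$$

**Lemma 3.** *Let $K_0$ be a linear map of norm at most 1 between separable Hilbert spaces. Suppose that $\dot z=v=(p,q)$, $\dot p=-K_0^\top q$, $\dot q=K_0p$ and $\|v\|=1$. Put*
$$\Gamma=\langle\mathcal Mz,(K_0^\top q,K_0p)\rangle-\tfrac12\langle\mathcal Mv,v\rangle,\qquad c_1=\tfrac3{10}(1-\lambda/\lambda_*).$$
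*On every bounded interval $I$, with $\Gamma_+=\max\{\Gamma,0\}$,*
$$\int_I\Big(\lambda\Gamma_+-\int_0^1\|\delta_hx\|^2dh\Big)dt\le-c_1\int_I\|p\|^2+C.$$

*Proof.* Compressions of $K_0$ to increasing finite-dimensional subspaces converge strongly, as do their adjoints. The corresponding solutions converge uniformly on bounded intervals. We may therefore assume finite dimension.

The singular value decomposition splits the motion into orthogonal modes with frequencies $\nu\in[0,1]$, whose squared amplitudes sum to 1. The function $\Gamma$ and the squared norms are additive over modes, and the positive part is subadditive. So it suffices to treat one mode of amplitude 1.

If $\nu=0$, then $\Gamma=0$ and the inner integral equals $p^2/3$. Otherwise, write $p=-\sin\phi$ and $q=\cos\phi$ with $\dot\phi=\nu$. Up to an additive constant, $z=\nu^{-1}(\cos\phi,\sin\phi)$. Let
$$\beta=\int_0^1\frac{4\sin^2(\nu h/2)}{\nu^2}\,dh=\frac{2(\nu-\sin\nu)}{\nu^3}\in\Big[\frac3{10},\frac13\Big].$$
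The operator $\mathcal M$ annihilates constants and multiplies this oscillation by $\nu^2\beta$. Hence
$$\Gamma=\tfrac12\nu^2\beta(2\cos2\phi-1).$$
We compute
$$\int_0^\pi(2\cos2\phi-1)_+\,d\phi=\sqrt3-\frac\pi3=\frac\pi{\lambda_*}.\tag{17}$$
So $\frac{\lambda_*}2(2\cos2\phi-1)_+-p^2$ has mean zero over each period, and its integral over $I$ is at most $C/\nu$. Multiplying by $\nu^2\beta$ gives
$$\lambda_*\int_I\Gamma_+\le\beta\int_Ip^2+C.$$
Finally, $\delta_hx(t)=2\nu^{-1}\sin(\nu h/2)\,p(t+h/2)$, so
$$\int_I\int_0^1|\delta_hx|^2\,dh\,dt\ge\beta\int_Ip^2-C.$$
Combining the last two inequalities proves the lemma. ∎

Now take $\gamma=\min\{10^{-7},c_1/64\}$. The constant $W$ will be fixed at the end in terms of $\gamma$ alone. Suppose that (11) fails along a sequence of runs with $\omega L\to0$. A window with zero initial residual is stationary and satisfies (11), so we may normalize the failing windows.

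**Step 1: failing windows dissipate almost nothing.** Put
$$\Delta=\int_0^W\!\!\int_0^1\langle\delta_h\hat n,\delta_h\hat z\rangle\,dh\,dt\ge0.$$
We have $\dot{\mathcal E}=\int_0^1\langle\delta_hz,\delta_hv\rangle\,dh$. By (13) and skewness of $J$,
$$\mathcal E(W)-\mathcal E(0)=-\Delta+o(1).$$
By (7), $\hat Y(W)-\hat Y(0)\le\|\hat R(W)\|^2-1+o(1)$. By (15), $\hat Y(W+1)-\hat Y(1)\le o(1)$. Failure of (11) therefore implies
$$\Delta+\gamma\big(1-\|\hat R(W)\|^2\big)\le o(1).$$
Together with (14), this gives $\Delta\to0$ and $\|\hat R(W)\|\to1$.

**Step 2: passage to a limit.** Apply Lemma 2 with $T=W$. For $t,t'\in[0,W-1]$ and fixed $h\in(0,1]$, it gives
$$\|v(t)-v(t')\|\le2|t-t'|/h+3\sqrt h+o(1).$$
So the velocities are asymptotically equicontinuous on $[0,W-1]$.

Fix a free ultrafilter on the sequence of runs, and take all further limits along it. Form the Hilbert ultraproducts of the primal spaces and of the dual spaces. Their elements are bounded sequences modulo null sequences, with the limiting inner product. The matrices $K$ induce an operator of norm at most 1.

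The curves $z-z(0)$, $v$ and $\hat n-\hat n(0)$ define limits $\mathbf z=(\mathbf x,\mathbf u)$, $\mathbf v=(\mathbf p,\mathbf q)$ and $\mathbf n$ on $[0,W-1]$. The curve $\mathbf v$ is continuous, and (13) and (16) give
$$\|\mathbf v\|=1,\qquad\dot{\mathbf z}=\mathbf v,\qquad\delta_h\mathbf n=-\delta_h\mathbf v-J\delta_h\mathbf z.\tag{18}$$
By equicontinuity, inner products of these curves converge uniformly in their time arguments. Their integrals therefore converge too.

**Step 3: the limit is a linear oscillator.** Since $\Delta\to0$ and its integrand is nonnegative, continuity gives
$$\langle\mathbf n(t)-\mathbf n(t'),\mathbf z(t)-\mathbf z(t')\rangle=0\qquad\text{for }|t-t'|\le1.$$
Before the limit, this inner product is the sum of four nonnegative Bregman divergences, two of $F+g$ and two of $\psi$. Each of them therefore tends to zero.

Consider any convex function $f$, with points $y_i$ and subgradients $\xi_i\in\partial f(y_i)$. Its divergences $\mathcal B_{ij}=f(y_i)-f(y_j)-\langle\xi_j,y_i-y_j\rangle$ satisfy
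$$\langle\xi_1-\xi_2,y_3-y_4\rangle=\mathcal B_{32}-\mathcal B_{31}-\mathcal B_{42}+\mathcal B_{41}.$$
Consequently, on any unit interval $I'\subset[0,W-1]$, all increments of $\mathbf n$ are orthogonal to all increments of $\mathbf z$. This holds separately in the primal and dual blocks.

Let $\Pi_x$ and $\Pi_u$ project onto the closed spans of $\mathbf p(I')$ and $\mathbf q(I')$, and put $K_0=\Pi_uK\Pi_x$. Projecting (18) gives, on $I'$,
$$\dot{\mathbf p}=-K_0^\top\mathbf q,\qquad\dot{\mathbf q}=K_0\mathbf p.$$
Thus $\mathbf v$ is real analytic on each unit interval, and hence on all of $[0,W-1]$. It follows that the two spans do not depend on $I'$. So one operator $K_0$ works throughout, and Lemma 3 applies on $I=[1,W-2]$. Since $\mathcal M\mathbf z$ and $\mathbf v$ lie in the product of the spans,
$$\Gamma=\langle\mathcal M\mathbf z,P\mathbf v\rangle-\tfrac12\langle\mathcal M\mathbf v,\mathbf v\rangle.$$

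**Step 4: the balance at order $\omega$.** Let $\tau(t)=t_{k+1}-t$ on $[t_k,t_{k+1})$, so that $\hat z=z+\tau v$. Identity (4) gives
$$\langle\delta_hz,\delta_hv\rangle=-\langle\delta_h\hat z,\delta_h\hat n\rangle+\langle\delta_h\hat x,\delta_hw\rangle+\langle\delta_h\hat z,\delta_h(\eta Pv)\rangle-\langle\delta_hv,\delta_h(\tau v)\rangle.\tag{19}$$
We integrate over $t\in[0,W]$ and $h\in[0,1]$, and bound the terms in turn.

The first term is at most $-\omega\|\delta_h\hat x\|^2$, by strong convexity.

For the second term, let $\Sigma$ be the sum of $\langle w_k,p_k\rangle$ over the steps with $0<t_k\le W+1$. The step containing time 0 contributes $O(\omega^2L)=o(\omega)$ to $\int\|w\|$. By (5) and Cauchy–Schwarz, the second term therefore contributes at most
$$C\int_0^{W+1}\|w\|\le C\omega\sqrt{WL\Sigma}+o(\omega)\le\gamma\Sigma+o(\omega).$$

In the last two terms, a change of variables moves the difference onto the first factor. They contribute at most
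$$\int_I\Big(\eta\langle\mathcal M\hat z,Pv\rangle-\tau\langle\mathcal Mv,v\rangle\Big)dt+C\omega.$$
The error comes from end intervals of bounded length, so $C$ does not depend on $W$. Both inner products converge uniformly to continuous functions, and $\tau$ has mean $\eta/2$ on each step. The integral therefore equals $\int_I\eta\Gamma+o(\omega)$, which is at most $\lambda\omega\int_I\Gamma_++o(\omega)$.

Lemma 3 now gives
$$\mathcal E(W)-\mathcal E(0)\le\gamma\Sigma-c_1\omega\int_I\|\mathbf p\|^2+C\omega+o(\omega).$$
By (15), the two $Y$ terms in $\mathcal V$ contribute at most
$$-\gamma\Sigma+2\gamma\omega\int_I\big(31\|\mathbf p\|^2-\|\mathbf q\|^2\big)+C\omega+o(\omega).$$
Adding these bounds, and using $c_1\ge64\gamma$ and $\|\mathbf v\|=1$, we obtain
$$\frac{\mathcal V(W)-\mathcal V(0)}\omega\le-2\gamma(W-3)+C+o(1).$$
Failure of (11) makes the left side at least $-\gamma W-o(1)$. This is a contradiction if $W>6+C/\gamma$. ∎

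### A.5 Proof of Theorem 2

Fix $\lambda<\lambda_*$. We first show that $\lambda\omega$ is safe when $\omega L$ is small.

Apply Lemma 2 with $T=1$. For $h\le1/8$ it gives $\|\delta_hz(0)\|\ge h/2-o(1)$. Hence, for small $\omega L$ and every $t$,
$$\|\hat R(t+1)\|\ge\|\hat R(t)\|\quad\Longrightarrow\quad\mathcal E(t)\ge10^{-5}\|\hat R(t)\|^2.\tag{20}$$
By (12), $Y_k\ge-7\|R_k\|^2$. With (14), this gives
$$\mathcal V(t)\ge\mathcal E(t)-21\gamma\|\hat R(t)\|^2.\tag{21}$$

Suppose that $\int_0^\infty\|v\|^2=\infty$. Proposition 3 gives $\mathcal V(t)\to-\infty$, so (21) gives $\|\hat R(t)\|\to\infty$. The hypothesis of (20) then holds at arbitrarily large times. At those times $\mathcal V(t)\ge0$, because $21\gamma<10^{-5}$. This is a contradiction. Thus $\sum_k\eta_k\|v_k\|^2<\infty$, and Proposition 2 gives $x_k\to x^*$.

Together with Proposition 4(i), whose instance is admissible for every $L\ge\omega$, this proves the first limit. The second limit follows from $\eta_\circ\le\eta_*\le2/L$ and $L\eta_\circ\to2$.

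For the uniform bounds,
$$\eta_*\ge\eta_\circ\ge\frac\omega{2+\omega L}\ge\tfrac13\min\{\omega,1/L\}.$$
Proposition 4(i) gives $\eta_*\le5\omega$ for $\omega$ below an absolute constant $\omega_0$. For $\omega\ge\omega_0$, we have $\eta_*\le2/L\le2\omega/\omega_0^2$. All the upper bounds use instances of (1). ∎

### A.6 Proofs of Propositions 4 and 5

Suppose that $\eta=O(\omega)$, and that one step maps $(y,u)=\varrho(\cos\phi,\sin\phi)$ to
$$y_+=y-\eta(\omega y+u)+O(\eta\omega^2\varrho),\qquad u_+=u+\eta(2y_+-y)+O(\eta\omega^2\varrho).$$
Then $u_+=u+\eta y-2\eta^2u+O(\eta\omega^2\varrho)$, so
$$\varrho_+^2=\varrho^2-2\eta\omega y^2+\eta^2(y^2-3u^2)+O(\eta\omega^2\varrho^2).$$
The angle advances by $\phi_+-\phi=\eta(1+O(\omega))$. Therefore
$$\log\frac{\varrho_+^2}{\varrho^2}=\omega(\phi_+-\phi)\Big[\frac\eta\omega(2\cos2\phi-1)-2\cos^2\phi+O(\omega)\Big].\tag{22}$$

*Proposition 4(i).* Each proximal map moves its argument by at most $\eta$. So (22) applies with $y=x$ whenever $\varrho\ge\omega^{-2}$. Start at $\varrho=2\omega^{-2}$. Use the step $\lambda\omega$ when $\cos2\phi>1/2$, and the step $\omega^2$ otherwise.

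Over a half-turn, (22) is a Riemann sum with mesh $O(\omega)$. By (17), $\log\varrho^2$ increases by
$$\omega\big[\pi\lambda/\lambda_*-\pi+O(\omega)\big]>0.$$
Within a half-turn it changes by only $O(\omega)$, so $\varrho$ stays above $\omega^{-2}$. Thus $\varrho_k\to\infty$ while the angle keeps turning, and $x_k$ is unbounded.

*Proposition 4(ii).* Take $F=Lx^2/2$, $g=0$, $\mathcal X=\{0\}$ and the constant step $\eta=2/L$. The iteration is linear, and its characteristic polynomial at $-1$ equals $4-2\eta L-3\eta^2<0$. It therefore has an eigenvalue below $-1$. The eigenvector has a nonzero primal coordinate, because $(0,1)$ is not an eigenvector. ∎

*Proposition 5.* With $y=x+1$, formula (22) applies at every positive radius, and the run starts at $(y,u)=(1,0)$. On bounded sets, $\eta/\omega=\Lambda(y,u)+O(\omega)$ for the Lipschitz function
$$\Lambda(y,u)=\frac{M\mu}{\max\{\mu,|u|,|y-1|\}}.$$

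Consider the unit circle. For $\mu\le|\phi|\le\pi/8$, we have $\Lambda\ge M\mu/|\phi|$ and $2\cos2\phi-1>0.4$. Wherever $2\cos2\phi-1<0$, we have $|u|>1/2$ and so $\Lambda\le2M\mu$. Hence
$$\int_0^{2\pi}\Lambda\cdot(2\cos2\phi-1)\,d\phi\ge M\mu\Big(0.8\log\frac\pi{8\mu}-12\pi\Big).$$
Choose $\mu$ small and then $M$ large so that this exceeds $4\pi$. By continuity, there is $\zeta\in(0,1/2)$ such that the integral exceeds $3\pi$ on every circle with radius in $[1-\zeta,1+\zeta]$.

For small $\omega$, (22) shows that every full turn in this annulus increases $\log\varrho^2$. A partial turn lowers it by at most $O(\omega)$. The radius therefore cannot pass from 1 to below $1-\zeta$.

Finally, $\sum_k\eta_k=\infty$. Otherwise the iterates would be bounded, and equality in (3) would keep the steps away from zero. So the angle turns forever, and $\limsup_k|x_k-x^*|\ge1/2$. ∎

### A.7 Proof of Proposition 6

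Put $\alpha=\sqrt{\omega/(2T)}\le1$ and $\xi=(2\alpha,1)$. Let
$$g(x)=\alpha|x^{(1)}|+|x^{(2)}|,\qquad\mathcal X=\{x:\ \langle\xi,x\rangle\ge\alpha^2/\omega,\ \|x\|\le1/\omega\}.$$
The optimality conditions hold at $x^*=(\alpha/(2\omega),0)$ and $u^*=-\frac34\xi$.

Every nonpositive multiple of $\xi$ projects onto $\mathcal X$ at the point $y=\alpha^2\xi/(\omega\|\xi\|^2)$. Suppose that $x_k=0$, $u_k=-t_ky$ and $t_k\le T$. Then
$$-u_k\in[-\alpha,\alpha]\times[-1,1]=\partial g(0),$$
so $x_{k+1}=0$. Moreau's identity gives
$$u_{k+1}=u_k-\eta_k\Pi_{\mathcal X}(u_k/\eta_k)=-t_{k+1}y.$$
By induction, $\|x_k-x^*\|^2=\alpha^2/(4\omega^2)=1/(8\omega T)$ whenever $t_k\le T$.

With $a_0=0$ and $b_0=y$, we have $V_0\le\omega^{-2}+1$. Since $g$ is $\sqrt2$-Lipschitz,
$$D(u)\ge\frac{(\|u\|-\sqrt2)_+^2}{2\omega}-\frac{\|u\|}\omega.$$
So $U$ is bounded independently of $T$. ∎
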